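# The Optimal Competitive Ratio for Blending Controllers

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that switches among controllers should give up little in any one of its objectives. Gohari, Djeumou, Vinod and Topcu measure this sacrifice by the cumulative maximal loss, and they bound it by a quantity that their bandit algorithm computes as it runs. We ask how close the loss can be to that of the best switching rule. For every number $m\ge2$ of objectives, we determine the smallest factor $\alpha_m$ within which an algorithm can match that rule, up to an additive $\tilde{\mathcal O}(\sqrt T)$. It is $(5+4\sqrt2)/7$ for two objectives, $61/36$ for three, and $2-1/\binom{m}{\lfloor m/2\rfloor}$ for four or more. An algorithm that solves one matrix game per stage attains this factor for any number of controllers, and its Pareto regret is $\tilde{\mathcal O}(\sqrt T)$. Every smaller factor forces an additive term of order $T^{2/3}$. The constants come from a nonlinear inequality of Sperner type. We also show that the original decision rule attains no finite factor.

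## 1 Introduction

A system with several objectives often has several controllers, each of which serves some objectives well and others poorly. One controller may collect high rewards, another may avoid obstacles, and others may offer compromises. Gohari et al. [1] blend such controllers by treating them as the arms of a contextual multi-objective bandit.

Avoiding dominated controllers is a weak requirement, since an agent can meet it while neglecting an objective entirely. For this reason, [1] introduces the *maximal loss* of a controller: its largest shortfall, over all objectives, from the best controller for that objective. The sum of these losses over $T$ stages is the cumulative maximal loss, $\mathrm{CML}$. Theorem 2 of [1] bounds it by the algorithm's own estimated losses plus a square-root remainder. It does not compare either quantity with the loss $\mathrm{OPT}$ of an expert who always picks the controller of least maximal loss.

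We ask for the smallest $\alpha$ for which an algorithm can guarantee
$$\mathrm{CML}\le\alpha\cdot\mathrm{OPT}+\tilde{\mathcal O}(\sqrt T).$$
The difficulty is that the best value of each objective may be set by a specialized controller that a good blend almost never uses. Measuring these values precisely is expensive, so the agent must hedge against its uncertainty about them. With $m$ objectives, the answer is
$$
\alpha_m:=\begin{cases}(5+4\sqrt2)/7\approx1.522,&m=2,\\[2pt] 61/36\approx1.694,&m=3,\\[2pt] 2-1\big/\binom{m}{\lfloor m/2\rfloor},&m\ge4.\end{cases}\tag{1}
$$

Our contributions are the following.

- *Give a blending algorithm with ratio $\alpha_m$.* The algorithm compares optimistic estimates of each arm with pessimistic estimates of its rivals, and it randomizes according to a zero-sum game. It works for any finite set of controllers and keeps the square-root Pareto regret of [1].
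- *Prove that $\alpha_m$ is optimal for every $m$.* For any smaller ratio, every algorithm has an additive term of order at least $T^{2/3}$.
- *Show that the existing rules fall short.* Maximizing the sum of the objectives gives ratio $m$. The rule of [1] has unbounded ratio, already with three controllers and two objectives.

Section 2 sets up the model and the problems. Section 3 presents the algorithm and the main theorems, and Section 4 works through examples. Section 5 discusses earlier work, Section 6 concludes, and Section 7 comments on broader impacts. The proofs are in the appendices.

## 2 Preliminaries and problem statement

### 2.1 Notation

We write $[m]=\{1,\dots,m\}$ and $s^+=\max\{s,0\}$. For $v\in\mathbb R^m$, the $i$th component is $v^i$, and $\max(v):=\max_i v^i$. Inequalities between vectors are componentwise, and $u$ *Pareto dominates* $v$ if $u\ge v$ and $u\ne v$. The indicator vector of $A\subseteq[m]$ is $\mathbf 1_A$, and $\mathbf 1:=\mathbf 1_{[m]}$. The family of nonempty proper subsets of $[m]$ is $\mathcal P$. Finally, $\|v\|_V^2:=v^\top Vv$, and $\tilde{\mathcal O}$ hides logarithmic factors.

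### 2.2 Contextual multi-objective bandits

There is a finite set $\mathcal X$ of arms, there are $m\ge2$ objectives, and there is a known feature mapping $\psi:\mathcal Z\times\mathcal X\to\mathbb R^d$. At stage $t$, the agent sees a state $z_t\in\mathcal Z$, which may depend arbitrarily on the past. It then pulls an arm $x_t$ and observes a feedback vector $y_t\in\mathbb R^m$. We put $\Psi_t:=\psi(z_t,x_t)$.

Let $\mu_{t,x}$ be the mean feedback of arm $x$ at state $z_t$. The *ideal point* $\mu_t^\star$ is the componentwise maximum of $\mu_{t,x}$ over $x\in\mathcal X$.

**Definition 1** ([1, 3]). The Pareto suboptimality gap and the maximal loss of arm $x$ are
$$\Delta_t(x):=\max_{x'\in\mathcal X}\min_{i\in[m]}\big(\mu^i_{t,x'}-\mu^i_{t,x}\big),\qquad \epsilon_t(x):=\max(\mu^\star_t-\mu_{t,x}).$$

These are closed forms of the infima in Definition 1 of [1].

**Definition 2.** The Pareto regret, the cumulative maximal loss and the expert's loss are
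$$\mathrm{PR}:=\sum_{t=1}^T\Delta_t(x_t),\qquad \mathrm{CML}:=\sum_{t=1}^T\epsilon_t(x_t),\qquad \mathrm{OPT}:=\sum_{t=1}^T\min_{x\in\mathcal X}\epsilon_t(x).$$

As in [1], the expert is evaluated at the states that the agent visits.

### 2.3 Problem statement

**Problem 1.** Design an algorithm with $\mathrm{PR}=\tilde{\mathcal O}(\sqrt T)$ and $\mathrm{CML}\le\alpha\,\mathrm{OPT}+\tilde{\mathcal O}(\sqrt T)$ for every finite arm set, where the ratio $\alpha$ depends only on $m$.

We use the feedback model of [1], except that the noise may differ between objectives.

**Assumption 1** (Linear feedback). For each $i\in[m]$, we have $y_t^i=\theta_{*,i}\cdot\Psi_t+\eta_t^i$, where $\theta_{*,i}$ is unknown and $\eta^i_t$ is $\sigma$-subgaussian conditionally on the past, $z_t$ and $x_t$. Moreover, $\|\theta_{*,i}\|_2\le S$ and $\|\psi(z,x)\|_2\le L$ for all $z$ and $x$.

**Problem 2.** Determine the smallest ratio for which Problem 1 has a solution.

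## 3 Theoretical contributions

We first fix the estimates. Let $\lambda\ge\max\{1,L^2\}$ and $\delta\in(0,1)$, and define
$$V_t:=\lambda I+\sum_{s\le t}\Psi_s\Psi_s^\top,\qquad \hat\theta_{t,i}:=V_t^{-1}\sum_{s\le t}y_s^i\Psi_s,$$
$$\Gamma_t:=d\log\Big(1+\frac{tL^2}{\lambda d}\Big),\qquad \beta_t:=\sigma\sqrt{\Gamma_t+2\log(m/\delta)}+\lambda^{1/2}S.$$
The estimate and the width of arm $x$ at stage $t$ are
$$\tilde\mu^i_{t,x}:=\hat\theta_{t-1,i}\cdot\psi(z_t,x),\qquad w_{t,x}:=\beta_t\|\psi(z_t,x)\|_{V_{t-1}^{-1}}.$$

**Lemma 1** (Theorem 2 and Lemmas 10 and 11 in [2], with a union bound over the objectives). *Under Assumption 1, with probability at least $1-\delta$, we have $|\tilde\mu^i_{t,x}-\mu^i_{t,x}|\le w_{t,x}$ for all $t$, $x$ and $i$. Moreover, $\sum_{t\le T}w_{t,x_t}^2\le2\beta_T^2\Gamma_T$ always holds.*

The algorithm uses a lower index and an inflated upper index,
$$\underline\mu_{t,x}:=\tilde\mu_{t,x}-w_{t,x}\mathbf 1,\qquad \overline\mu_{t,x}:=\tilde\mu_{t,x}+5w_{t,x}\mathbf 1 .$$
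Let $\underline\mu^\star_t$ be the componentwise maximum of the lower indices. In the following game, the agent chooses $x$ and an opponent names an arm $x'$ as the expert's choice. The agent pays
$$G_t(x,x'):=\max\big(\underline\mu_{t,x'}-\overline\mu_{t,x}\big)-(\alpha_m-1)\max\big(\underline\mu_t^\star-\underline\mu_{t,x'}\big)+2\alpha_mw_{t,x'}.\tag{2}$$

> **Algorithm 1: Competitive blending**
>
> **Input:** arms $\mathcal X$, feature mapping $\psi$, and parameters $\lambda,\delta,\sigma,S,L$.
>
> For $t=1,2,\dots$:
> 1. Observe $z_t$, and compute both indices of every arm.
> 2. Let $\mathcal X_t$ be the set of arms whose upper index is not Pareto dominated by another upper index.
> 3. Find a distribution $p_t$ on $\mathcal X_t$ that minimizes $\max_{x'\in\mathcal X}\sum_xp_t(x)G_t(x,x')$.
> 4. Pull $x_t\sim p_t$, observe $y_t$, and update $V_t$ and each $\hat\theta_{t,i}$.

Step 3 is a linear program with $\mathcal O(|\mathcal X|)$ variables and constraints. Its analysis rests on an extremal problem for weighted families of sets. For $q\in\mathbb R_+^{\mathcal P}$, let
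$$|q|:=\sum_{A\in\mathcal P}q_A,\qquad Q_A:=\sum_{B\in\mathcal P,\,B\subseteq A}q_B,\qquad F(q):=\sum_{A\in\mathcal P}\frac{q_A}{1+Q_A}.$$

**Lemma 2** (A Sperner-type inequality). *Every $q\in\mathbb R_+^{\mathcal P}$ satisfies*
$$1+|q|\le\alpha_m\big(|q|+(1-F(q))^+\big).\tag{3}$$
*Equality holds for some $q$ with $F(q)\le1$ and $|q|\le2$.*

*Proof.* See Appendix A.

The next lemma uses (3) to show that the game (2) never has positive value.

**Lemma 3** (Hedging). *Let $a_x\in\mathbb R_+^m$ and $v_x\ge0$ for each $x\in\mathcal X$. There is a distribution $p$ on $\mathcal X$ such that, for every $x'\in\mathcal X$,*
$$\sum_xp(x)\big[\max(a_x-a_{x'})-3v_x\big]\le(\alpha_m-1)\max(a_{x'})-\alpha_mv_{x'}.$$

*Proof.* See Appendix B.

Our first theorem solves Problem 1.

**Theorem 1** (Ratio $\alpha_m$). *Under Assumption 1, for every $T$, with probability at least $1-2\delta$, Algorithm 1 satisfies both*
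$$\mathrm{PR}\le6\beta_T\sqrt{2T\Gamma_T}$$
*and*
$$\mathrm{CML}\le\alpha_m\mathrm{OPT}+6\beta_T\Big(\sqrt{2T\Gamma_T}+\sqrt{T\log(1/\delta)}\Big).$$

*Proof.* See Appendix C.

The additive terms are $\tilde{\mathcal O}(d\sqrt T)$. They do not depend on the number of arms, and they depend on $m$ only through $\log m$. Taking $\delta=1/T$ gives the same rates in expectation.

Our second theorem solves Problem 2. It holds even for algorithms that disregard Pareto regret.

**Theorem 2** (Optimality). *Let $1\le\alpha<\alpha_m$ and $T\ge1$. For every algorithm, there is an instance on which*
$$\mathbf E[\mathrm{CML}-\alpha\,\mathrm{OPT}]\ \ge\ \frac{(1-\alpha/\alpha_m)^{5/3}}{28\,m^{1/3}}\;T^{2/3}.$$
*The instance has one state, $d=2m$, $L=3\sqrt m$, $S=\sqrt{m+1}$, and a number of arms that depends only on $m$. Its noise is standard Gaussian, and it may be taken either independent across objectives or common to them.*

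*Proof.* See Appendix D.

Standard arguments show that neither exponent can be improved. If all objectives coincide, then $\mathrm{OPT}=0$ and $\mathrm{CML}$ is the ordinary regret, so order $\sqrt T$ is necessary for every ratio [4]. For the other exponent, pull any arm of width above $T^{-1/3}$ if there is one, and otherwise minimize the maximal loss computed from $\tilde\mu$. By Lemma 1, the first case occurs $\tilde{\mathcal O}(T^{2/3})$ times, and the second costs at most $4T^{-1/3}$ above the expert. Thus the optimal exponent jumps from $2/3$ to $1/2$ exactly at $\alpha=\alpha_m$.

## 4 Examples

The examples below are analytic. We report no simulations.

**Reward and safety.** For $m=2$, the instance of Theorem 2 has five controllers. Let $s=1+1/\sqrt2$, and let $\gamma>0$ be small. A performant and a safe controller determine the ideal point, but each has maximal loss at least $1/2$. The other three are compromises. The table gives their maximal losses, in units of $\gamma$, for three possible ideal points.

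| Controller and its mean | $\mu^\star=(0,0)$ | $\mu^\star=(\gamma s,0)$ | $\mu^\star=(0,\gamma s)$ |
|---|---|---|---|
| Balanced, $(-\gamma,-\gamma)$ | $1$ | $1+s$ | $1+s$ |
| Reward-leaning, $(0,-\gamma s)$ | $s$ | $s$ | $2s$ |
| Safety-leaning, $(-\gamma s,0)$ | $s$ | $2s$ | $s$ |

Telling the columns apart takes on the order of $\gamma^{-2}$ pulls of the two extreme controllers. This is too expensive when $\gamma$ is a small multiple of $T^{-1/3}$. The best hedge pulls each leaning controller with probability $(4-\sqrt2)/7$. In every column, it loses $\alpha_2$ times the smallest entry.

**The sum of the objectives.** We always have $\epsilon_t(x)\le\mathbf 1\cdot(\mu_t^\star-\mu_{t,x})\le m\,\epsilon_t(x)$. A scalar linear bandit algorithm applied to the sum therefore has ratio $m$. It does no better: for small $\zeta>0$, it prefers the shortfall $(m-\zeta,0,\dots,0)$ to the shortfall $\mathbf 1$.

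**The optimistic rule.** The algorithm of [1] minimizes the maximal loss computed from the indices $\tilde\mu_{t,x}+w_{t,x}\mathbf 1$. With exactly two controllers, it has ratio one. Indeed, $\epsilon_t(1)-\epsilon_t(2)$ is nondecreasing in $\mu_{t,2}$ and $2$-Lipschitz in $\mu_{t,1}$ for the maximum norm. So if the confidence bounds hold, it is at most $4w_{t,1}$ whenever arm 1 is pulled. A third controller destroys this guarantee, even if both of the others dominate it.

**Proposition 1.** *Let $\zeta\in(0,1)$. Consider one state, Gaussian noise with $\sigma>0$, and three arms with orthonormal features and means $(0,-\zeta)$, $(-1,0)$ and $(-6,-1)$. Then $\mathrm{OPT}=\zeta T$, but Algorithm 1 of [1] satisfies $\mathrm{CML}/T\to1$ almost surely.*

*Proof.* See Appendix E.

The dominated arm is rarely pulled. Its index therefore stays inflated, and it permanently displaces the estimated ideal point.

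## 5 Related Work

The closest work is [1], from which we take the model and the cumulative maximal loss. The underlying criterion is Savage's minimax regret [5], with objectives in place of states of nature. It is also the Chebyshev distance to the ideal point in compromise programming [6]. We are not aware of a published competitive ratio for it under bandit feedback. The baseline is the ratio $m$ that scalar algorithms give, whereas our ratio is below $2$ for every $m$.

Drugan and Nowé [3] introduced Pareto regret, and Lu et al. [7] bounded it for generalized linear models. Later works compare it with single-objective regret [8, 9] or spread the pulls evenly over the Pareto set [10]. Our bound on Pareto regret is the usual optimistic argument of [1, 3, 7]. Other works maximize a known function of the mean feedback [11, 12]. In contrast, the maximal loss of an arm depends on the unknown means of the other arms.

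The exponent $2/3$ is familiar from partial monitoring, where it arises when informative actions are costly [13], and Appendix D uses that mechanism. Choosing actions by a per-stage minimax problem is also an established design [14]. What is new here is the exact ratio at which the exponent changes.

A static analogue is hypothesis selection, where only lower bounds on the distances to an unknown target can be estimated. Mahalanabis and Štefankovič [15] showed that randomization improves the approximation factor for two hypotheses. Aamand et al. [16] found the optimal expected factor $3-2/n$ for $n$ hypotheses. Lemma 3 is a hedge in the same spirit. However, its constant is governed by the dimension and not by the number of candidates, and it must absorb confidence widths that differ between arms.

Finally, Shearer and Kleitman [17] used chain decompositions to prove a probabilistic form of Sperner's theorem, which bounds from below the probability that one of two independent, identically distributed sets contains the other. Counting comparable pairs against random chains is a known technique as well [18]. Appendix A adapts these ideas to the nonlinear function $F$. The nonlinearity changes the answer for small $m$. For instance, our extremal family for $m=3$ is not an antichain.

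## 6 Conclusions and future work

For every number of objectives, we determined the best ratio to the expert's maximal loss that is compatible with a square-root remainder. One linear program per stage attains this ratio together with square-root Pareto regret.

The constant $\alpha_m$ is a worst case over the number of controllers. Five controllers already force it when $m=2$, but our construction uses exponentially many as $m$ grows. The optimal ratio for a prescribed number of controllers remains open. So does the comparison with an expert who is evaluated along its own trajectory, which would require assumptions on the dynamics.

## 7 Broader impacts

Proposition 1 shows that adding a poor controller to a library can change which of the good controllers a blend settles on. Designers should therefore validate a blend again whenever its library changes. Algorithm 1 limits the resulting damage to a constant factor. Its guarantee is nevertheless cumulative, relative to the available controllers, and dependent on the linear model. It does not certify that any single action is safe.

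# Appendices

## A Proof of Lemma 2

Let $f(s):=s/(1+s)$, which is concave and subadditive on $\mathbb R_+$. Write $M:=|q|$. The case $M=0$ is trivial, so assume $M>0$. Inequality (3) is equivalent to
$$\frac{\min\{F(q),1\}}{1+M}\le1-\frac1{\alpha_m}.\tag{4}$$

**Two objectives.** Here $F(q)=f(q_{\{1\}})+f(q_{\{2\}})\le2f(M/2)$. Hence
$$\frac{F(q)}{1+M}\le\frac{2}{3+M+2/M}\le6-4\sqrt2=1-\frac1{\alpha_2}.$$
Equality holds when both weights are $1/\sqrt2$, and then $F(q)=2\sqrt2-2<1$.

**Three objectives.** We have $1-1/\alpha_3=25/61$, so (4) is immediate for $M\ge36/25$. Assume $M\le36/25$. For each pair $A=\{i,j\}$, put $s_A:=(q_{\{i\}}+q_{\{j\}})/2$ and $v_A:=s_A+q_A$. Each singleton lies in two pairs, so $\sum_Av_A=M$. Concavity of $f$ gives
$$F(q)\le\sum_{|A|=2}\Big[f(s_A)+\frac{q_A}{1+2s_A+q_A}\Big]=\sum_{|A|=2}\Big[\frac{1+2v_A}{1+s_A+v_A}-\frac1{1+s_A}\Big].$$
For $v>0$ and $s\geq 0$, the Cauchy–Schwarz inequality yields
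$$\frac{1+2v}{(1+s)+v}-\frac1{1+s}\le\frac{(\sqrt{1+2v}-1)^2}{v}=2-\frac4{1+\sqrt{1+2v}}=:g(v).$$
The bound by $g(v)$ also holds at $v=0$. Since $g$ is concave, $F(q)\le3g(M/3)$. With $R:=\sqrt{1+2M/3}\in(1,7/5]$, this reads
$$\frac{F(q)}{1+M}\le\frac{12(R-1)}{(R+1)(3R^2-1)}.$$
The logarithmic derivative of the right side is $2/(R^2-1)-6R/(3R^2-1)$. It is positive on this interval, because $3R(R^2-1)\le4.2(R^2-1)<3R^2-1$. The value at $R=7/5$ is $25/61$, which proves (4).

For equality, give weight $1/5$ to each singleton and $7/25$ to each pair. All six terms of $F(q)$ then equal $1/6$, and $M=36/25$.

**Four or more objectives.** Let $W:=\binom m{\lfloor m/2\rfloor}\ge6$ and $M_0:=W/(W-1)$, so that $1-1/\alpha_m=1/(1+M_0)$. Again (4) is immediate for $M\ge M_0$. We claim that
$$F(q)\le Wf(M/W)\qquad\text{whenever }M\le M_0.\tag{5}$$
The claim implies (4). Indeed, $Wf(M/W)/(1+M)=W/(W+1+M+W/M)$ increases on $(0,\sqrt W]$, which contains $M_0$, and $Wf(M_0/W)=1$. Equal weights on the sets of size $\lfloor m/2\rfloor$ give equality in (5). For $M=M_0$, they also give $F(q)=1$ and equality in (4).

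To prove (5), let $q$ maximize $F$ on the simplex $|q|=M$.

*Step 1: $Q_A$ is small on the support.* The equal weights above show that $F(q)/M\ge W/(W+M)\ge1-1/W\ge5/6$. At a maximizer, the partial derivatives $\partial_AF(q)$ have a common value $\rho$ over all $A$ with $q_A>0$. By the Cauchy–Schwarz inequality,
$$\rho M=\frac{d}{ds}F(sq)\Big|_{s=1}=\sum_A\frac{q_A}{(1+Q_A)^2}\ge\frac{F(q)^2}{M}.$$
Thus $\rho\ge25/36>2/3$. Also,
$$\partial_AF(q)=\frac1{1+Q_A}-\sum_{A'\supseteq A}\frac{q_{A'}}{(1+Q_{A'})^2}\le\frac1{1+Q_A}.$$
Hence $1/(1+Q_A)\ge2/3$ whenever $q_A>0$. Using $q_B\ge f(q_B)$, we obtain
$$F(q)=\sum_Af(q_A)\Big(1-\frac{Q_A-q_A}{1+Q_A}\Big)\le\sum_Af(q_A)-\frac23\sum_{B\subsetneq A}f(q_A)f(q_B).\tag{6}$$

*Step 2: a random chain partition.* The subsets of $[m]$ can be partitioned into $W$ chains under inclusion [19]. Apply a uniformly random permutation of $[m]$ to one such partition.

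Fix $B\subsetneq A$ in $\mathcal P$, of sizes $j<k$. Permutations act transitively on nested pairs of these sizes, and the number of such pairs is $\binom mj\binom{m-j}{k-j}=\binom mk\binom kj$. At most $\min\{\binom mj,\binom mk\}$ of them lie within a chain of the partition. So $A$ and $B$ share a chain with probability at most
$$\frac1{\max\{\binom{m-j}{k-j},\binom kj\}}\le\frac1{\max\{m-j,\,k\}}\le\frac13.$$
Here we used $1\le j<k\le m-1$ and $(m-j)+k\ge5$.

*Step 3: comparison.* For $u,v\ge0$,
$$f(u)+f(v)-2f(u)f(v)=\frac{u+v}{(1+u)(1+v)}\le f(u+v).$$
By induction and subadditivity,
$$\sum_if(u_i)-2\sum_{i<j}f(u_i)f(u_j)\le f\Big(\sum_iu_i\Big).$$
Apply this within each chain $C$, with $q_\emptyset=q_{[m]}=0$, and take expectations. By Step 2, the right side of (6) is at most $\mathbf E\sum_Cf(\sum_{A\in C}q_A)$. By concavity, this is at most $Wf(M/W)$, which proves (5). ∎

## B Proof of Lemma 3

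Put $c_x:=\max(a_x)$, $b_x:=c_x\mathbf 1-a_x$ and $Y_x:=\max(b_x)$. Then $b_x\ge0$, some component of $b_x$ is zero, and $Y_x\le c_x$. Moreover,
$$\max(a_x-a_{x'})=c_x-c_{x'}+\max(b_{x'}-b_x).$$
By the minimax theorem for matrix games, it suffices to prove the following for every random arm $X$:
$$Z:=\min_{x\in\mathcal X}\big[c_x-3v_x+\mathbf E\max(b_X-b_x)\big]\le\alpha_m\mathbf E[c_X-v_X].\tag{7}$$

Let $M:=\mathbf EY_X$, and define $H(b):=Z-\mathbf E\max(b_X-b)$ for $b\in\mathbb R^m$. The function $H$ is continuous, concave and nondecreasing, and $H(0)=Z-M$. The definition of $Z$ gives $c_x-3v_x\ge H(b_x)$. Since $v_x\ge0$ and $c_x\ge Y_x$, we obtain two bounds:
$$c_x-v_x\ge H(b_x),\qquad c_x-v_x\ge\tfrac13H(b_x)+\tfrac23Y_x.\tag{8}$$

Suppose first that $Z\le M$. The second bound gives $\mathbf E[c_X-v_X]\ge\frac13(Z-M)+\frac23M$. This implies (7), because $3/2\le\alpha_m\le3$.

Now suppose that $Z>M$. By rescaling all $a_x$ and $v_x$, we may assume that $H(0)=1$, that is, $Z=1+M$.

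*Step 1: a fixed point for each set.* Let $A\in\mathcal P$. The function $s\mapsto H(s\mathbf 1_A)$ is concave and equals $1$ at zero. It is at most $Z$, because $A\ne[m]$ and $b_X\ge0$. Hence there is a unique $s_A>0$ with $H(s_A\mathbf 1_A)=s_A$, and $H(s\mathbf 1_A)<s$ for $s>s_A$. Monotonicity of $H$ then gives $s_B\le s_A$ whenever $B\subseteq A$.

*Step 2: decomposition into level sets.* For $A\in\mathcal P$, let $\ell_{x,A}$ be the length of the set of $s\ge0$ for which $\{i:b_x^i>s\}=A$. Since $b_x$ has a zero component,
$$b_x=\sum_A\ell_{x,A}\mathbf 1_A,\qquad Y_x=\sum_A\ell_{x,A},\qquad \Lambda_{x,A}:=\sum_{B\subseteq A}\ell_{x,B}=Y_x-\max_{i\notin A}b_x^i.$$
Put $r_x:=\sum_A\ell_{x,A}/s_A$ and $\bar r_x:=\max\{r_x,1\}$. The vector $b_x/\bar r_x$ is a convex combination of the points $s_A\mathbf 1_A$, with weights $\ell_{x,A}/(s_A\bar r_x)$, and the origin, with weight $1-r_x/\bar r_x$. Therefore
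$$H(b_x)\ge H(b_x/\bar r_x)\ge\frac{Y_x}{\bar r_x}+1-\frac{r_x}{\bar r_x}.$$
Use the first bound of (8) if $r_x\le1$, and the second if $r_x>1$. In both cases,
$$c_x-v_x\ge\frac{Y_x}{\bar r_x}+\Big(1-\frac{r_x}{\bar r_x}\Big)+\frac23\Big(Y_x-\frac{Y_x}{\bar r_x}\Big).$$
Define $q_A:=\mathbf E[\ell_{X,A}/\bar r_X]$. Taking expectations gives
$$\mathbf E[c_X-v_X]\ge|q|+\Big(1-\sum_A\frac{q_A}{s_A}\Big)+\frac23\big(M-|q|\big),\tag{9}$$
and both terms in parentheses are nonnegative.

*Step 3: a lower bound on $s_A$.* We have $\max(b_x-s_A\mathbf 1_A)\le Y_x-\min\{\Lambda_{x,A},s_A\}$. By Step 1, $r_x\ge\Lambda_{x,A}/s_A$, and so $\min\{\Lambda_{x,A},s_A\}\ge\Lambda_{x,A}/\bar r_x$. Consequently,
$$s_A=H(s_A\mathbf 1_A)=1+\mathbf E\big[Y_X-\max(b_X-s_A\mathbf 1_A)\big]\ge1+\mathbf E[\Lambda_{X,A}/\bar r_X]=1+Q_A.$$

The middle term of (9) is thus at least $(1-F(q))^+$. Lemma 2 and $\alpha_m\ge3/2$ now give
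$$\alpha_m\mathbf E[c_X-v_X]\ge(1+|q|)+(M-|q|)=Z,$$
which is (7). ∎

## C Proof of Theorem 1

Fix a stage and drop the subscript $t$. Apply Lemma 3 with $a_x=\underline\mu^\star-\underline\mu_x$ and $v_x=2w_x$. Since $\overline\mu_x=\underline\mu_x+6w_x\mathbf 1$, we obtain a distribution $p$ with $\sum_xp(x)G(x,x')\le0$ for all $x'$. Moving the mass of $x$ to an arm of $\mathcal X_t$ whose upper index is at least $\overline\mu_x$ cannot increase these sums. Hence the distribution $p_t$ of the algorithm satisfies the same inequalities.

On the event of Lemma 1, every arm satisfies
$$\underline\mu_x\le\mu_x\le\underline\mu_x+2w_x\mathbf 1,\qquad \mu_x\le\overline\mu_x\le\mu_x+6w_x\mathbf 1.$$
In particular, $\underline\mu^\star\le\mu^\star$. Let $x'$ minimize $\epsilon$. For every $x$,
$$\epsilon(x)-6w_x\le\max(\mu^\star-\overline\mu_x)\le\max(\mu^\star-\underline\mu_{x'})+\max(\underline\mu_{x'}-\overline\mu_x).$$
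Average over $p_t$, and use $\sum_xp_t(x)G(x,x')\le0$. This gives
$$\sum_xp_t(x)\big[\epsilon(x)-6w_x\big]\le\alpha_m\big[\max(\mu^\star-\underline\mu_{x'})-2w_{x'}\big]\le\alpha_m\,\epsilon(x').\tag{10}$$

Next, let $x\in\mathcal X_t$, and let $x''$ be any arm. Some objective $i$ has $\overline\mu^i_{x''}\le\overline\mu_x^i$, and then $\mu^i_{x''}-\mu^i_x\le6w_x$. Thus $\Delta_t(x_t)\le6w_{t,x_t}$. By Lemma 1 and the Cauchy–Schwarz inequality,
$$\sum_{t\le T}w_{t,x_t}\le\beta_T\sqrt{2T\Gamma_T},\tag{11}$$
which proves the bound on $\mathrm{PR}$.

Finally, let $\xi_t:=\epsilon_t(x_t)-6w_{t,x_t}$. Since $\lambda\ge L^2$, we always have $w_{t,x}\le\beta_T$ and $\epsilon_t(x)\le2SL\le2\beta_T$. So $\xi_t$ lies in an interval of length $8\beta_T$. Its mean, given the past and $z_t$, is the left side of (10). By the Azuma–Hoeffding inequality, with probability at least $1-\delta$, the sum $\sum_t\xi_t$ exceeds the sum of these means by at most
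$$8\beta_T\sqrt{T\log(1/\delta)/2}\le6\beta_T\sqrt{T\log(1/\delta)}.$$
Together with (10), (11) and a union bound, this proves the bound on $\mathrm{CML}$. ∎

## D Proof of Theorem 2

Let $q$ attain equality in Lemma 2, with $F(q)\le1$ and $M:=|q|\le2$. Let $\mathcal A$ consist of $\emptyset$ and the support of $q$. For $A\in\mathcal A$, put $s_A:=1+Q_A\le3$, where $Q_\emptyset=0$. Define a distribution $\pi$ on $\mathcal A$ by $\pi_A:=q_A/s_A$ for $A\ne\emptyset$ and $\pi_\emptyset:=1-F(q)$. Set
$$\kappa:=1-\frac{\alpha}{\alpha_m},\qquad \gamma:=\frac1{14}\Big(\frac{\kappa^2}{mT}\Big)^{1/3}\le\frac1{14}.$$

*The instances.* There is one instance for each $B\in\mathcal A$. Let $b_B:=s_B\mathbf 1_B$. The arms are of two kinds.

- For each $A\in\mathcal A$, the *compromise* $x_A$ has mean $-\gamma s_A\mathbf 1_{[m]\setminus A}$ in every instance.
- For each $j\in[m]$, the *specialist* $j$ has mean $\mu_j=\mathbf 1_{\{j\}}+(\gamma b_B^j-1)\mathbf 1$ in instance $B$.

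Give $x_A$ the feature $(s_A\mathbf 1_{[m]\setminus A},0)\in\mathbb R^{2m}$, and give specialist $j$ the feature $(0,\mathbf 1_{\{j\}})$. The vectors $\theta_{*,i}=(-\gamma\mathbf 1_{\{i\}},(\mu_j^i)_{j\in[m]})$ produce these means and satisfy the stated norm bounds.

*The losses.* In instance $B$, the ideal point is $\gamma b_B$. Write $\epsilon^B$ for the maximal loss there. Every specialist has loss at least $1/2$. Since $s_B\le s_A$ for $B\subseteq A$,
$$\epsilon^B(x_A)=\gamma\max\big(s_A\mathbf 1_{[m]\setminus A}+s_B\mathbf 1_B\big)=\begin{cases}\gamma s_A,&B\subseteq A,\\ \gamma(s_A+s_B),&B\not\subseteq A.\end{cases}$$
It follows that $\sum_B\pi_B\epsilon^B(x_A)=\gamma(s_A+M-Q_A)=\gamma(1+M)$.

Let $\bar\epsilon^B:=\min\{\epsilon^B,6\gamma\}$. This agrees with $\epsilon^B$ on compromises and equals $6\gamma$ on specialists. Hence
$$\sum_B\pi_B\bar\epsilon^B(x)\ge\gamma(1+M)\qquad\text{for every arm }x.\tag{12}$$
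On the other hand, the expert may use $x_B$ in instance $B$. Equality in (3) therefore gives
$$\sum_B\pi_B\min_x\epsilon^B(x)\le\gamma\sum_B\pi_Bs_B=\gamma\big(M+1-F(q)\big)=\frac{\gamma(1+M)}{\alpha_m}.\tag{13}$$

*Change of measure.* Let $R:=\max_B\mathbf E_B[\mathrm{CML}-\alpha\,\mathrm{OPT}]$. The theorem asserts that $R\ge\kappa\gamma T/2$, so we may assume that $R\le\gamma T$. Let $N$ be the number of pulls of specialists. In instance $\emptyset$, we have $\mathrm{CML}\ge N/2$ and $\mathrm{OPT}\le\gamma T$. As $\alpha\le2$, this gives $\mathbf E_\emptyset N\le6\gamma T$.

Instances $\emptyset$ and $B$ differ only in the specialists, whose means are shifted by $u\mathbf 1$ with $0\le u\le3\gamma$. Under either noise model, one pull of a specialist contributes at most $9m\gamma^2/2$ to the Kullback–Leibler divergence. By the chain rule [4, Lemma 15.1], the laws of the history satisfy $\mathrm{KL}(\mathbf P_\emptyset\|\mathbf P_B)\le27m\gamma^3T$. By Pinsker's inequality, their total variation distance is at most $4\sqrt{m\gamma^3T}\le\kappa/12$.

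The sum $\sum_t\bar\epsilon^B(x_t)$ lies in $[0,6\gamma T]$. Therefore
$$\mathbf E_B[\mathrm{CML}]\ge\mathbf E_\emptyset\sum_t\bar\epsilon^B(x_t)-\frac{\kappa\gamma T}2.$$
Averaging over $\pi$ and applying (12) and (13), we conclude that
$$R\ge\kappa\gamma T(1+M)-\frac{\kappa\gamma T}2\ge\frac{\kappa\gamma T}2.$$
∎

## E Proof of Proposition 1

Number the arms $1,2,3$ in the given order. Their maximal losses are $\zeta$, $1$ and $6$.

The index of arm $x$ in [1] has the form $\tilde\mu_{t,x}+w_{t,x}\mathbf 1$, with $w_{t,x}=\beta_t/\sqrt{\lambda+n_{t,x}}$. Here $n_{t,x}$ counts the earlier pulls of $x$, and $\tilde\mu_{t,x}$ is the sum of their feedback vectors divided by $\lambda+n_{t,x}$. In this appendix, $\beta_t$ is the confidence radius that [1] uses for pull $t$. It increases to infinity, and $\beta_t^2=\mathcal O(\log t)$.

By the strong law of large numbers, almost surely each $\tilde\mu_{t,x}$ stays bounded, and it tends to $\mu_x$ if $x$ is pulled infinitely often. We work on this event.

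Every arm is pulled infinitely often. Otherwise, take $x$ pulled finitely often and $x'$ pulled infinitely often. Then $w_{t,x}-w_{t,x'}\to\infty$, so the estimated loss of $x'$ eventually exceeds that of $x$, a contradiction.

We now drop the subscript $t$. Put $U_x:=\mu_x+w_x\mathbf 1$, let $J$ be the componentwise maximum of the $U_x$, and let $e(x):=\max(J-U_x)$. The pulled arm minimizes $e$ up to an error of $o(1)$.

*Arm 3.* We have $J^1\ge\max\{w_1,w_2-1\}\ge0$, and hence $J^2\le J^1+\max\{1,w_3-1\}$. It follows that
$$e(2)\le J^1+\max\{1,w_3-1\},\qquad e(3)\ge J^1+6-w_3.$$
So arm 3 is pulled only when $w_3\ge7/2-o(1)$. A pull multiplies $w_3$ by at least $1-o(1)$, and $w_3$ increases between pulls. Thus $\liminf_tw_3\ge7/2$.

*Arm 1.* Let $x$ attain $J^1$ and let $x'$ attain $J^2$. Then
$$e(x)+e(x')=(\mu_x^1-\mu_x^2)-(\mu_{x'}^1-\mu_{x'}^2)\le5+\zeta.$$
So the least value of $e$ is at most $(5+\zeta)/2$. Also, $e(1)\ge U_3^2-U_1^2=w_3-1+\zeta-w_1$. Hence arm 1 is pulled only when $w_1\ge\zeta/2-o(1)$.

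Arms 1 and 3 are thus pulled only while their widths are bounded away from zero. Each is therefore pulled $\mathcal O(\beta_T^2)=\mathcal O(\log T)$ times. All other pulls go to arm 2, whose maximal loss is $1$, so $\mathrm{CML}/T\to1$. ∎
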